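# Constant Satisficing Regret in Bandits with Knapsacks without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study satisficing regret in $K$-armed bandits with $d$ knapsacks when an adaptive adversary chooses the mean rewards and consumptions. At each time step the learner sees predictions from $N$ reward models and $M$ consumption models. One unknown model of each kind is approximately right, and nothing is known about later steps. Standard regret is linear in this setting, even with perfect models. We prove that satisficing regret stays constant.

Suppose that a clairvoyant can remain $\Delta$ above the threshold at every step using $B^*$ units of each resource. Given $\Delta$ and $(1+\log d)B^*$ units, our algorithm has satisficing regret $O(1+K\log N/\Delta)$. With one resource it therefore needs no more budget than the clairvoyant. The factor $1+\log d$ cannot be lowered below the harmonic number $H_d$, so it is optimal to within an additive $0.43$. The budget need only be logarithmic in the horizon $T$. The optimal regret changes from polynomial to logarithmic in $T$ at budgets of order $K\log T/\Delta^2$, and from logarithmic to constant at order $K\log T/\Delta^3$.

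## 1 Introduction

In bandits with knapsacks (BwK), each pull of an arm earns a reward and uses up limited resources (Badanidiyuru et al. 2018). Feng, Ma and Zhu (2026) introduced the satisficing version of this problem, in which the learner pays only for the amount by which its current policy's mean reward falls below a threshold $S$. They proved that the total payment can be bounded independently of the horizon.

Their result assumes a stationary environment and a budget linear in the horizon. Their algorithm looks for one policy that meets the threshold within a fixed per-step allowance, and then keeps it. They leave two questions open: what happens when rewards and consumptions are non-stationary, and how machine-learned predictions can be used. The questions arise together in the applications that motivate satisficing.

- **Serving Requests:** An operator must give each request a target expected quality out of a fixed computing budget. Easy and hard requests arrive in an unpredictable order. Models predict how each configuration would handle the current request, but the operator does not know which model to trust.
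- **Seasonal Procurement:** A retailer must maintain a service level while demand and purchase prices move. No single stocking policy is adequate all year, and the money cannot be spent at a constant rate.

Existing results suggest that little is possible here. In non-stationary BwK a learner cannot know whether to spend or save, which forces linear standard regret (Immorlica et al. 2022). Even without knapsacks, one abrupt change makes the satisficing regret of the pulled arms grow like $\log T$ (Zhang et al. 2026).

We show that a satisficing target removes the spend-or-save dilemma. Whatever the future holds, the learner should buy the threshold as cheaply as it can. Two difficulties remain. It must learn which policies are adequate and cheap without overspending, because the adversary may later require every remaining unit. With several resources, it must also decide which one to spend. We determine the cost of both.

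### 1.1 Main Contribution

- Section 2 formulates satisficing against an adaptive adversary. The benchmark may change its policy at every step with full knowledge of the future.
- Section 3 presents `FRUGAL` (**F**orecast-driven **R**egret minimization **U**sing **G**ap weighting **A**nd **L**oad balancing).
- Section 4 proves that `FRUGAL` has constant satisficing regret with $1+\log d$ times the benchmark's budget.
- Section 5 shows that any factor below $H_d=\sum_{k\le d}1/k$ can force linear regret. It also shows that the margin $\Delta$ must be known, and proves the lower bounds in the table below.
- Section 6 treats machine-learned proxies, smooth drift and abrupt changes.

The table summarizes the results for one resource and $2\le N,M\le\mathrm{poly}(T)$, omitting absolute constants.

| Budget | Upper bound | Lower bound |
|---|---|---|
| above $K\log T/\Delta^3$ | $K\log N/\Delta$ | $K\log N/(\Delta\log K)$, for $N\ge K$ |
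| between $K\log T/\Delta^2$ and $K\log T/\Delta^3$ | $(K\log T/\Delta)\log(2/\Delta)$ | $K\log T/\Delta$ |
| below $K\log T/\Delta^2$ | $T$ | $\Delta\sqrt T$ |

### 1.2 Related Works

Constant satisficing regret in stationary environments is due to Michel et al. (2023) for finitely many arms, Feng et al. (2025) for general bandit classes, and Feng et al. (2026) for BwK. The last is the closest work, and we use its regret measure. Zhang et al. (2026) treat piecewise-stationary bandits without resources.

Adversarial BwK is usually analyzed through competitive ratios against a fixed policy (Immorlica et al. 2022, Kesselheim and Singla 2020). For constrained bandits with adversarial contexts, Sarkar and Sinha (2026) obtain regret and violation bounds that grow polynomially with $T$. Pandit et al. (2026) obtain $\sqrt T$ regret and cancellation-free violation for a per-step constraint. They tune a capped multiplier inside inverse gap weighting at every step, and our Step 3 uses the same device. These works do not give horizon-free shortfall under hard budgets.

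We borrow several other tools. Inverse gap weighting comes from Abe and Long (1999) and Foster and Rakhlin (2020). Foster and Krishnamurthy (2021) combined it with the triangular discrimination. Our estimator is a form of defensive forecasting (Vovk et al. 2005). Exponential prices and the nested lower-bound instance come from online load balancing (Aspnes et al. 1997, Azar et al. 1995), and we claim no novelty for the load-balancing step by itself.

## 2 Problem Formulation

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are natural. A policy $\pi$ is a distribution over arms, and $f(\pi)=\sum_X\pi(X)f(X)$. For $u,w\ge0$, let $D(u,w)=(u-w)^2/(u+w)$, with $D(0,0)=0$. The projection onto a closed interval $I$ is $\Pi_I$.

### 2.2 Model

**Adversarial Bandits with Resource Constraints.** The arm set $\mathcal X$ has $K\ge2$ arms, including a null arm $0$ with no reward and no consumption. Each of $d$ resources has budget $B$. Unequal budgets reduce to this case by rescaling consumptions. Each step $t\in[T]$, where $T\ge 2$, proceeds as follows.

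1. Having seen the past, the adversary chooses for each non-null arm a distribution of reward and consumption on $[0,1]^{1+d}$. The means $r_t(X)$ and $c_t(X)\in[0,1]^d$ are hidden.
2. The adversary reveals reward forecasts $r_t^i:\mathcal X\to[0,1]$ for $i\in[N]$, and consumption forecasts $c_t^m:\mathcal X\to[0,1]^d$ for $m\in[M]$.
3. The learner chooses $\pi_t$, draws $X_t\sim\pi_t$, and observes the reward $Y_t$ and consumption $C_t$ of that arm.

Let $L_t=\sum_{s\le t}C_s$. Once a coordinate of $L_t$ exceeds $B$, only the null arm may be played. The satisficing regret is
$$\mathrm{Regret}_S=\mathbb E\Big[\sum_{t=1}^T\big(S-r_t(\pi_t)\big)^+\Big].$$

Fix a threshold $S\ge0$, a margin $\Delta>0$ with $S+\Delta\le1$, and a benchmark budget $B^*\in(0,T]$. Put
$$\eta=\Delta/32,\qquad b^*=B^*/T.$$

**Condition 1 (One Good Forecaster of Each Kind).** There are fixed unknown indices $i^*$ and $m^*$ such that, for all $t$ and $X$,
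$$|r_t(X)-r_t^{i^*}(X)|\le\eta,\qquad \|c_t(X)-c_t^{m^*}(X)\|_\infty\le\eta b^*.$$

**Condition 2 (Clairvoyant Benchmark).** Almost surely there are policies $\pi_1^*,\dots,\pi_T^*$, which may be chosen in hindsight, such that
$$\sum_{t=1}^Tc_{t,j}(\pi_t^*)\le B^*\ \text{ for all }j\in[d],\qquad \sum_{t=1}^Ts_t\le U,\quad\text{where }s_t=\big(S+\Delta-r_t(\pi_t^*)\big)^+.$$

We call the instance *realizable* if $U=0$. The learner knows $S,\Delta,B^*,U$ and $T$. Both conditions weaken as $B^*$ grows, so $B^*$ need only be an upper bound on the benchmark's consumption.

### 2.3 Model Discussion

**1. Forecasts Say Nothing about the Future.** Take $d=1$, $B=T/2$, perfect forecasts, and one non-null arm that consumes one unit. Its reward is $1/2$ in the first half, and either $0$ or $1$ in the second. A learner who expects to pull it $x$ times in the first half loses $(B-x)/2$ in one case and at least $x/2-1$ in the other. Its worst-case standard regret is thus at least $T/8-1$.

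**2. A Per-Step Allowance Is Not Enough.** Suppose the only non-null arm always has reward $S+\Delta$, costs one unit in the first half, and is free afterwards. This instance is realizable with $B^*=T/2$. Policies that respect the allowance $B^*/T$ incur linear satisficing regret whenever $\Delta<S$.

**3. Forecasts Need Not Come from Outside.** If the means belong to a known class of functions of time or of observed contexts, the learner can use a net of that class as its forecasters. Section 6 does this.

## 3 `FRUGAL`: Satisficing against an Adversary

### 3.1 Algorithm Template

Set
$$\gamma=K/\eta,\qquad \Lambda=\log(3dNMT^2),\qquad R_0=8\gamma\Lambda,\qquad R=R_0+U,\qquad \kappa=\eta B^*/R.$$
Every forecaster starts with weight $1$, and a credit variable starts at $G_1=0$. Until a budget is exceeded, each step $t$ has four parts.

**Step 1. Price the Resources.** With $\phi(x)=\min\{e^x/d,1\}$, set
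$$p_{t,j}=\phi(L_{t-1,j}/B^*),\qquad \omega_t=\sum_jp_{t,j},\qquad q_t=p_t/\omega_t.$$
The sequence $\omega_t$ is nondecreasing, with $\omega_1=1$ and $\omega_t\le d$. The priced mean cost is $v_t(X)=q_t\cdot c_t(X)$, and the priced realized cost is $V_t=q_t\cdot C_t$. Both lie in $[0,1]$.

**Step 2. Aggregate the Forecasts.** For $u\in(0,1]$ and a closed interval $I\subseteq[0,1]$, define
$$\theta(I,u)=\frac{\Pi_I(u)-u}{4(\Pi_I(u)+u)}\in\Big[-\frac14,\frac14\Big].$$
For $X\ne0$, let $I_t^i(X)=[r_t^i(X)-\eta,\ r_t^i(X)+\eta]\cap[0,1]$. Given the weights $W_t^i$, choose $\hat r_t(X)\in(0,1]$ such that
$$\sum_{i=1}^NW_t^i\,\theta\big(I_t^i(X),\hat r_t(X)\big)=0.\tag{1}$$
A solution exists because the sum is continuous, is nonnegative at the smallest right endpoint of the intervals (a positive number), and is nonpositive at $1$.

Compute $\hat v_t(X)\in(0,1]$ in the same way, using the consumption forecasters' weights and the intervals of radius $\eta b^*$ around $q_t\cdot c_t^m(X)$. Put $\hat r_t(0)=\hat v_t(0)=0$.

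**Step 3. Buy the Threshold.** For $\mu>0$, define
$$\pi^\mu(X)=\frac1{\gamma\big(\nu-\hat r_t(X)+\hat v_t(X)/\mu\big)},\tag{2}$$
where $\nu$ is the unique number that makes these values positive with sum one. The parameter $\mu$ is the cost the learner will pay per unit of reward. It is capped at
$$y_t=\kappa+G_t/\omega_t.$$
If $\hat r_t(\pi^{y_t})\le S+3\eta$, set $\mu_t=y_t$. Otherwise choose $\mu_t\in(0,y_t)$ with $\hat r_t(\pi^{\mu_t})=S+3\eta$. This is possible because $\pi^\mu$ is continuous in $\mu$ and tends to the null arm as $\mu\to0$.

Play $\pi_t=\pi^{\mu_t}$, and record the planned shortfall
$$h_t=S+3\eta-\hat r_t(\pi_t)\in[0,1].$$

**Step 4. Update.** If $X_t\neq0$, set
$$W_{t+1}^i=W_t^i\Big(1+\theta\big(I_t^i(X_t),\hat r_t(X_t)\big)\big(Y_t-\hat r_t(X_t)\big)\Big).$$
Update the consumption weights likewise, with $V_t$ in place of $Y_t$. If $X_t=0$, leave all weights unchanged. Finally, set
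$$G_{t+1}=G_t+\mathbf 1[y_t<1/\eta]\,\frac{\omega_ty_th_t}R.$$

### 3.2 Novelty of `FRUGAL`

**Errors within the margin are free.** A forecaster's weight changes only when the estimate lies outside its interval. The total error outside the good forecaster's interval is then $O(\log N)$, although the adversary moves the means freely inside it.

**Exploration is proportional to spending.** Because the null arm appears in (2), the margin yields a multiplicative saving on the estimated cost. Errors in consumption are also charged in relative terms. This allows budgets logarithmic in $T$.

**Shortfall earns credit.** With a high cap, the learner may overpay for reward that it only appears to lack. With a low cap, it may refuse reward that it needs. The cap therefore starts at a level where all possible overpayment is affordable. It rises only after planned shortfalls have saved enough to cover the additional risk.

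## 4 Regret Analysis

Let $\tau$ be the first step at which a budget is exceeded, or $T$ if there is none. For $X\neq 0$, let $\tilde r_t(X)$ and $\tilde v_t(X)$ be the projections of $\hat r_t(X)$ and $\hat v_t(X)$ onto the intervals of $i^*$ and $m^*$. Set both to zero at the null arm. Condition 1 gives
$$|\tilde r_t-r_t|\le2\eta,\qquad |\tilde v_t-v_t|\le2\eta b^*.\tag{3}$$
For $t\le\tau$, define
$$e_t^r=\sum_X\pi_t(X)D\big(\hat r_t(X),\tilde r_t(X)\big),\qquad e_t^v=\sum_X\pi_t(X)D\big(\hat v_t(X),\tilde v_t(X)\big),$$
and let both be zero after $\tau$. The lemmas and propositions of this section are proved in Appendix A.

**Lemma 1.** *Under Condition 1, $\mathbb E\exp(\frac18\sum_te_t^r)\le N$ and $\mathbb E\exp(\frac18\sum_te_t^v)\le M$.*

**Lemma 2.** *Let $\hat r,\hat v,\tilde r,\tilde v:\mathcal X\to[0,1]$ be any functions with $\hat r(0)=\hat v(0)=0$. Let $\pi=\pi^\mu$ be given by (2), and define $e^r,e^v$ as above. Then $\nu=\hat r(\pi)-\hat v(\pi)/\mu+\eta>0$, and every policy $\pi'$ satisfies*
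$$\tilde r(\pi')-\tilde v(\pi')/\mu\le\nu+\gamma e^r+4\gamma e^v/\mu.$$

**Satisficing Regret Bound in the Realizable Case.** Our main result is the following.

**Theorem 1.** *Suppose Conditions 1 and 2 hold with $U=0$, and $B\ge(1+\log d)B^*$.*

*(i) If $B^*\ge2^{18}K\Lambda/\Delta^3$, then `FRUGAL` satisfies*
$$\mathrm{Regret}_S\le1+\frac{512K\log N}\Delta.$$

*(ii) If $B^*\ge2^{13}K\Lambda/\Delta^2$, then $\mathrm{Regret}_S=O\big(\frac{K\Lambda}\Delta\log\frac{2d}\Delta\big)$.*

*(iii) For smaller $B^*$, running `FRUGAL` with a lowered threshold gives*
$$\mathrm{Regret}_S=O\Big(T\sqrt{K\Lambda/B^*}+\sqrt{K\Lambda B^*}\,\log(2dT)\Big).$$

*Proof.* Steps 1–3 allow any $U$. They assume $B^*\ge2^{13}K\Lambda/\Delta^2$, which is equivalent to
$$R_0\le\eta B^*.\tag{4}$$

**Step 1. One Time Step.** Lemma 2 yields three deterministic inequalities.

**Proposition 1.** *For every $t\le\tau$:*

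*(a) $(S-r_t(\pi_t))^+\le h_t+\gamma e_t^r$;*

*(b) $(1+26\eta)\,\hat v_t(\pi_t)\le\tilde v_t(\pi_t^*)+y_t(\gamma e_t^r+s_t-h_t)+4\gamma e_t^v$;*

*(c) if $y_t\ge1/\eta$, then $h_t\le\gamma e_t^r+s_t$.*

**Step 2. No Resource Runs Out.** Let $\mathcal E$ be the event that $\sum_te_t^r\le8\Lambda$, that $\sum_te_t^v\le8\Lambda$, and that
$$\sum_{t=k}^n\big(V_t-(1+\eta)v_t(\pi_t)\big)\le\Lambda/\eta\qquad\text{for all }1\le k\le n\le\tau.\tag{5}$$

**Proposition 2.** *We have $\Pr(\mathcal E)\ge1-1/T$. On $\mathcal E$, for every $n\le\tau$,*
$$\sum_{t\le n}\omega_tV_t\le(1-4\eta)\,\omega_nB^*.$$

**Proposition 3.** *On $\mathcal E$, no budget is exceeded.*

**Step 3. Planned Shortfall under a Low Cap.**

**Proposition 4.** *If $\kappa\ge1/\eta$, then $y_t\ge1/\eta$ at every step. Otherwise,*
$$\sum_{t\le\tau:\ y_t<1/\eta}h_t\le1+2R\log\frac d{\eta\kappa}.$$

**Step 4. Combining the Bounds.** By Propositions 2 and 3, the steps after $\tau$ contribute at most $T\Pr(\mathcal E^c)\le1$. Lemma 1 and Jensen's inequality give $\mathbb E\sum_te_t^r\le8\log N$. Propositions 1(a), 1(c) and 4 therefore imply
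$$\mathrm{Regret}_S\le1+16\gamma\log N+U+\mathbf 1[\kappa<1/\eta]\Big(1+2R\log\frac d{\eta\kappa}\Big).\tag{6}$$
When $U=0$, we have $\kappa=\eta^2B^*/(8K\Lambda)$. This is at least $1/\eta$ in case (i) and at least $1$ in case (ii), which proves both.

For (iii), let $\Delta'=(2^{13}K\Lambda/B^*)^{1/2}>\Delta$ and $S'=S+\Delta-\Delta'$. If $S'<0$, any algorithm has regret at most $ST\le\Delta'T$. Otherwise both conditions hold for $(S',\Delta')$, and (ii) applies to these parameters. The claim follows from $\mathrm{Regret}_S\le\mathrm{Regret}_{S'}+\Delta'T$ and $1/\Delta'\le\sqrt T$. ∎

With the linear budgets assumed by Feng et al. (2026), the regret is bounded uniformly over all horizons.

**Corollary 1.** *In Theorem 1, suppose that $B^*\ge bT$, and let $\Lambda_0=\log(3dNM)$. For every $T$,*
$$\mathrm{Regret}_S\le\min\left\{\frac{K\Lambda_0}{b\Delta}\,\mathrm{polylog}\Big(\frac{dK\Lambda_0}{b\Delta}\Big),\ \sqrt{\frac{KT\Lambda_0}b}\,\mathrm{polylog}(dT)\right\}.$$

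**Non-Realizable and Aligned Instances.** The guarantee degrades gradually when the benchmark itself falls short. The extra budget is also unnecessary when the benchmark uses its resources in step with one another.

**Theorem 2.** *Suppose Conditions 1 and 2 hold.*

*(a) If $U\le T$, $B\ge(1+\log d)B^*$ and $B^*\ge\max\{bT,\,2^{13}K\Lambda/\Delta^2\}$, then*
$$\mathrm{Regret}_S=O\Big(\Big(U+\frac{K\Lambda}\Delta\Big)\log\frac{2d}{b\Delta}\Big).$$

*(b) Suppose also that $\sum_t\|c_t(\pi_t^*)\|_\infty\le B^*$. In Step 1 of the algorithm, use $q_{t,j}\propto e^{\eta L_{t-1,j}}$ and $\omega_t=1$. Then Theorem 1, Corollary 1 and part (a) hold whenever $B\ge B^*$.*

The extra hypothesis in (b) holds in every stationary realizable instance, by averaging the benchmark policies over time. Corollary 1 and Theorem 2 are proved in Appendix A.7.

## 5 Lower Bounds

All instances in this section have an oblivious adversary and exact forecasters $i^*,m^*$. The proofs are in Appendix B.

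We first show that the factor $1+\log d$ is nearly optimal.

**Theorem 3.** *Let $K=d+1$, $N=M=1$, $T=dn$, $B^*=n$ and $B=\rho B^*$. Every algorithm has a realizable instance on which*
$$\mathrm{Regret}_S\ge\big(SH_d-(S+\Delta)\rho\big)\frac Td-1.$$

For any $\rho<H_d$, taking $S=1/2$ and a small fixed $\Delta$ makes this linear in $T$. The least factor that ensures constant regret thus lies in $[H_d,\,1+\log d]$. This interval has length below $0.43$, and it is a single point when $d=1$.

Next, we show that both budget transitions in Theorem 1 are real.

**Theorem 4.** *Let $d=1$, $B=B^*$, $S=1/2$, $K\ge9$ and $\Delta\le1/32$. Let $T$ be large enough in terms of $K$ and $\Delta$, and of $m$ in (i). In each case below, every algorithm has a realizable instance with the stated regret.*

*(i) For any $B$, with $N=(K-1)^m$ and $M=1$: $\ \mathrm{Regret}_S\ge m(K-1)/(2560\Delta)$.*

*(ii) For $n\le B\le n/(32\Delta)$, where $n=\lfloor(K-2)\log T/(240\Delta^2)\rfloor$: $\ \mathrm{Regret}_S\ge\Delta n/4$.*

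*(iii) For $\Delta^{-2}\le B\le(K-1)\log T/(4096\Delta^2)$: $\ \mathrm{Regret}_S\ge\Delta\sqrt T/16$.*

*In (ii) and (iii), $N,M\le K$.*

Finally, two features of Corollary 1 cannot be removed. Regret must be measured on policies rather than on the pulled arms. Unlike in the stationary case, the margin must also be known.

**Theorem 5.** *Consider realizable instances with $d=1$, $S=1/2$ and $B=B^*=T/2$.*

*(a) Let $K\ge3$ and $\Delta\le1/32$, and let $T$ be even and large enough. Every algorithm has an instance with $N,M\le K$ on which*
$$\mathbb E\sum_t(S-r_t(X_t))^+\ge\frac{(K-2)\log T}{240\Delta}.$$

*(b) Let $K=3$ and fix constants $C,k\ge1$. No algorithm that is not given $\Delta$ has $\mathrm{Regret}_S\le C(\log(2NM)/\Delta)^k$ on all these instances.*

## 6 Examples

In these examples, assume realizability, $B\ge(1+\log d)B^*$ and $B^*\ge bT$. The displayed bounds follow from Theorem 1(i) for all large enough $T$.

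**1. Machine-Learned Proxies.** Let $\varphi_t(X)\in\mathbb R^k$ be adversarially chosen observed features, such as the outputs of several language models. Suppose each mean is linear in these features, with features and unknown coefficient vectors in the Euclidean unit ball. We allow misspecification up to $\eta/2$ for rewards and $\eta b/2$ for consumptions.

Nets of the ball, with forecasts clipped to $[0,1]$, give $\log N\le k\log(6/\eta)$ and $\log M\le dk\log(6/(\eta b))$. Hence
$$\mathrm{Regret}_S=O\Big(\frac{Kk}\Delta\log\frac2\Delta\Big).$$
The same argument gives constant regret for any model class that is totally bounded in the supremum norm.

**2. Smooth Drift.** Suppose there is no side information, and each mean changes by at most $\sigma|t-s|/T$ between steps $s$ and $t$, where $\sigma\ge1$. Split the horizon into $\lceil2\sigma/\eta\rceil$ equal intervals. Take as forecasters all functions that are constant on each interval and take values in an $\eta$-grid. Do the same for consumptions at scale $\eta b$. Neither $N$ nor $M$ depends on $T$, and
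$$\mathrm{Regret}_S=O\Big(\frac{K^2\sigma}{\Delta^2}\log\frac2\Delta\Big).$$
Thus regret stays constant even if the set of satisficing policies changes completely over the horizon.

**3. Abrupt Changes.** Suppose the means are constant on each of $\ell$ unknown segments. Enumerating change points and grid values gives $\log N\le\ell\log T+\ell K\log(2/\eta)$ and $\log M\le\ell\log T+\ell Kd\log(2/(\eta b))$. Hence
$$\mathrm{Regret}_S=O(K\ell\log T/\Delta).$$
This is the order obtained by Zhang et al. (2026) without resource constraints, for regret measured on arms.

## 7 Conclusion

Constant satisficing regret in BwK requires neither stationarity nor a linear budget. Against an adaptive adversary, one approximately correct reward model and one consumption model, hidden among many, are enough. Ignorance of the future costs no extra budget with one resource, and a factor $\log d+\Theta(1)$ with $d$ resources.

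Some gaps remain. We do not know the exact factor in $[H_d,1+\log d]$ for $d\ge2$. For one resource, the regret bounds differ by $\log K$ in the constant regime and by $\log(1/\Delta)$ in the logarithmic regime. The algorithm needs finitely many arms and enumerates its forecasters, so it is not efficient for large nets. On stationary instances, the net argument also loses a factor $K$ relative to Feng et al. (2026).

## References

- Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Aspnes J, Azar Y, Fiat A, Plotkin S, Waarts O (1997) On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44(3).
- Azar Y, Naor J, Rom R (1995) The competitiveness of on-line assignments. *J. Algorithms* 18(2).
- Badanidiyuru A, Kleinberg R, Slivkins A (2018) Bandits with knapsacks. *J. ACM* 65(3).
- Feng Q, Ma T, Zhu R (2025) Satisficing regret minimization in bandits. *ICLR*; arXiv:2406.06802.
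- Feng Q, Ma T, Zhu R (2026) Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321.
- Foster DJ, Krishnamurthy A (2021) Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.
- Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Immorlica N, Sankararaman KA, Schapire R, Slivkins A (2022) Adversarial bandits with knapsacks. *J. ACM* 69(6).
- Kesselheim T, Singla S (2020) Online learning with vector costs and bandits with knapsacks. *COLT*.
- Michel T, Hajiabolhassan H, Ortner R (2023) Regret bounds for satisficing in multi-armed bandit problems. *TMLR*.
- Pandit K, Ganguly S, Ghosh A (2026) Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880.
- Sarkar D, Sinha A (2026) A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.
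- Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *AISTATS*.
- Zhang Y, Zhu R, Xie Q (2026) On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 1

The weights stay positive, and by (1) their sum stays equal to $N$. Hence $W_t^{i^*}\le N$.

Condition on everything up to and including the draw $X_t=X\ne0$. Write $u=\hat r_t(X)$, $w=\tilde r_t(X)$, $r=r_t(X)$ and $\theta=\theta(I_t^{i^*}(X),u)$. Since $r\in I_t^{i^*}(X)$, the point $w$ lies between $u$ and $r$. Therefore
$$\theta(r-u)=D(u,w)/4+|\theta|\,|r-w|.$$
Since $(Y_t-u)^2\le Y_t+u$ and $2\theta^2\le|\theta|$,
$$2\theta^2\,\mathbb E(Y_t-u)^2\le2\theta^2\big(w+u+|r-w|\big)\le D(u,w)/8+|\theta|\,|r-w|.$$
The inequality $1/(1+x)\le1-x+2x^2$, valid for $|x|\le1/4$, now gives
$$\mathbb E\big[W_t^{i^*}/W_{t+1}^{i^*}\big]\le1-D(u,w)/8.$$
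This also holds for $X=0$. Averaging over $X\sim\pi_t$ bounds the conditional expectation by $1-e_t^r/8\le\exp(-e_t^r/8)$.

Thus $\exp(\frac18\sum_{s\le t}e_s^r)/W_{t+1}^{i^*}$ is a supermartingale starting at $1$. Together with $W_{T+1}^{i^*}\le N$, this proves the first claim. The second is proved identically, because $v_t(X)$ lies in the interval of $m^*$. ∎

### A.2 Proof of Lemma 2

Let $g(X)=\nu-\hat r(X)+\hat v(X)/\mu=1/(\gamma\pi(X))$. Then $g(\pi)=K/\gamma=\eta$, which gives the formula for $\nu$ and the bound $\nu\le2$. Also $\nu=g(0)>0$.

Fix an arm and drop it from the notation. Put $D^r=D(\hat r,\tilde r)$ and $D^v=D(\hat v,\tilde v)$. Since $D^r/g\le\gamma e^r$ and $D^v/g\le\gamma e^v$, it suffices to prove
$$\tilde r-\frac{\tilde v}\mu\le\nu+\frac{D^r}g+\frac{4D^v}{g\mu}\tag{7}$$
and then average over $\pi'$.

*Case 1: $\hat v\le4\mu$.* We have $(\tilde r-\hat r)^2\le2D^r$ and $((\hat v-\tilde v)^+)^2\le2\hat vD^v\le8\mu D^v$. Using $x\le g/2+x^2/(2g)$ twice,
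$$\tilde r-\hat r\le\frac g2+\frac{D^r}g,\qquad \frac{\hat v-\tilde v}\mu\le\frac g2+\frac{4D^v}{g\mu}.$$
Adding these to $\hat r-\hat v/\mu=\nu-g$ gives (7).

*Case 2: $\tilde v\ge\mu$.* The left side of (7) is at most $0$.

*Case 3: $\hat v>4\mu>4\tilde v$.* Here $D^v\ge9\hat v/20$ and $g\le2+\hat v/\mu\le3\hat v/(2\mu)$. So $4D^v/(g\mu)\ge6/5$, while the left side of (7) is at most $1$. ∎

### A.3 Proof of Proposition 1

We drop the index $t$.

(a) Let $x=\hat r(\pi)-\tilde r(\pi)$. Jensen's inequality gives $x^2\le2e^r$. By (3),
$$S-r(\pi)\le h+x-\eta\le h+\frac{x^2}{4\eta}\le h+\gamma e^r.$$

(b) By (3), $\tilde r(\pi^*)\ge S+30\eta-s$. Also $\nu=S+4\eta-h-\hat v(\pi)/\mu$. Apply Lemma 2 with $\pi'=\pi^*$ and multiply by $\mu$:
$$\hat v(\pi)+26\eta\mu\le\tilde v(\pi^*)+\mu(\gamma e^r+s-h)+4\gamma e^v.\tag{8}$$
Since $\nu>0$ and $S+4\eta\le1$, we have $\mu\ge\hat v(\pi)$. By construction, $\mu\le y$ and $\mu h=yh$. Substituting these three facts into (8) proves (b).

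(c) We may assume $h>0$, so that $\mu=y\ge1/\eta$. Lemma 2 also applies with $\tilde v$ replaced by $\hat v$. In that case (8) gives
$$26\eta\mu\le1+\mu(\gamma e^r+s-h).$$
The left side exceeds $1$, so $h\le\gamma e^r+s$. ∎

### A.4 Proof of Proposition 2

By Lemma 1 and Markov's inequality, the first two requirements of $\mathcal E$ fail with total probability at most $(N+M)e^{-\Lambda}$.

Since $V_t\in[0,1]$, the conditional mean of $e^{\eta V_t}$ before the draw of $X_t$ is at most $\exp(\eta(1+\eta)v_t(\pi_t))$. For each fixed $k$, the maximal inequality for nonnegative supermartingales shows that (5) fails with probability at most $e^{-\Lambda}$. Hence
$$\Pr(\mathcal E^c)\le(N+M+T)e^{-\Lambda}\le1/T.$$

Now assume $\mathcal E$, fix $n\le\tau$, and put $\Omega=\omega_nB^*$. All sums below run over $t\le n$. We multiply Proposition 1(b) by $\omega_t$ and bound the three resulting sums.

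*Benchmark cost.* Prices are nondecreasing, so
$$\sum\omega_tv_t(\pi_t^*)\le p_n\cdot\sum c_t(\pi_t^*)\le\Omega.\tag{9}$$
By (3), $\sum\omega_t\tilde v_t(\pi_t^*)\le(1+2\eta)\Omega$.

*Reward errors and credit.* The sequence $Z_t=\omega_ty_t=\kappa\omega_t+G_t$ is nondecreasing, and $\sum(\gamma e_t^r+s_t)\le R$. The update of $G_t$ gives $\sum Z_th_t\ge RG_n$. Therefore
$$\sum Z_t(\gamma e_t^r+s_t-h_t)\le R(Z_n-G_n)=R\kappa\omega_n=\eta\Omega.$$

*Consumption errors.* By (4), $4\gamma\sum\omega_te_t^v\le4R_0\omega_n\le4\eta\Omega$.

Since $\eta\le1/32$, these three bounds give
$$\sum\omega_t\hat v_t(\pi_t)\le\frac{1+7\eta}{1+26\eta}\,\Omega\le(1-10\eta)\Omega.$$

It remains to pass from estimated to realized cost. For $u,w\ge0$,
$$w-u\le\frac\eta2(w+u)+\frac{D(u,w)}{2\eta}.$$
By (4) and $K\ge2$, we also have $\Lambda/\eta\le\eta B^*/16$. Consequently,
$$\Big(1-\frac\eta2\Big)\sum\omega_t\tilde v_t(\pi_t)\le\Big(1+\frac\eta2\Big)(1-10\eta)\Omega+\frac{4\Lambda\omega_n}\eta\le(1-9\eta)\Omega.$$
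So $\sum\omega_t\tilde v_t(\pi_t)\le(1-8\eta)\Omega$, and (3) gives $\sum\omega_tv_t(\pi_t)\le(1-6\eta)\Omega$.

Finally, multiply (5) by $\omega_k-\omega_{k-1}\ge0$, where $\omega_0=0$, and sum over $k\le n$. This yields
$$\sum\omega_tV_t\le(1+\eta)(1-6\eta)\Omega+\omega_n\Lambda/\eta\le(1-4\eta)\Omega.\qquad∎$$

### A.5 Proof of Proposition 3

Let $\Phi(x)=\int_0^x\phi(u)\,du$. Direct calculation shows that
$$\Phi(x)-\phi(x)=(x-\log d)^+-1/d.\tag{10}$$
Put $x_j=L_{\tau,j}/B^*$. We have $\phi(x+u)\le e^u\phi(x)$ for $u\ge0$, and $1/B^*\le\eta$ by (4). Proposition 2 then gives
$$\sum_j\Phi(x_j)\le\frac{e^\eta}{B^*}\sum_{t\le\tau}p_t\cdot C_t\le e^\eta(1-4\eta)\,\omega_\tau<\omega_\tau\le\sum_j\phi(x_j).$$
By (10), $\sum_j(x_j-\log d)^+<1$. Thus $L_{\tau,j}<(1+\log d)B^*\le B$ for every $j$. ∎

### A.6 Proof of Proposition 4

The first claim follows from $y_t\ge\kappa$.

For the second, recall that $Z_t=\omega_ty_t$ is nondecreasing, with $Z_1=\kappa$. Since $h_t\le1\le R$, every step with $y_t<1/\eta$ satisfies
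$$Z_{t+1}\ge Z_t(1+h_t/R)\ge Z_te^{h_t/(2R)}.$$
At the last such step, $Z_t<d/\eta$. The earlier ones therefore contribute at most $2R\log(d/(\eta\kappa))$, and the last contributes at most $1$. ∎

### A.7 Proofs of Corollary 1 and Theorem 2

*Corollary 1.* The first bound is immediate in case (i) of Theorem 1. In the other cases,
$$bT<2^{18}K(\Lambda_0+2\log T)/\Delta^3,$$
which implies $\log T=O(\log(K\Lambda_0/(b\Delta)))$. This settles case (ii). In case (iii), use in addition
$$T\sqrt{K\Lambda/B^*}\le\sqrt{K\Lambda B^*}/b,\qquad \sqrt{K\Lambda B^*}=O(K\Lambda/\Delta).$$
For the second bound, cases (i) and (ii) have $K\Lambda/\Delta\le\sqrt{K\Lambda T}$ and $1/\Delta\le\sqrt T$. In case (iii), substitute $bT\le B^*\le T$. ∎

*Theorem 2(a).* By (4), $R\le2T$, so $\kappa\ge\eta b/2$. Now apply (6). ∎

*Theorem 2(b).* The proofs use that $q_t$ is a probability vector determined by the past, and that $\omega_t$ is nondecreasing from $1$ and at most $d$. These properties still hold. The specific prices enter only in (9) and Proposition 3.

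Inequality (9) now follows from $v_t(\pi_t^*)\le\|c_t(\pi_t^*)\|_\infty$. To replace Proposition 3, note that $\log\sum_je^{\eta L_{t,j}}$ increases by at most $\eta(1+\eta)V_t$ at step $t$. On $\mathcal E$, Proposition 2 and $\log d/\eta\le\eta B^*/16$ give
$$L_{\tau,j}\le\frac{\log d}\eta+(1+\eta)(1-4\eta)B^*<B^*.\qquad∎$$

## B Proofs for Section 5

Rewards are Bernoulli and independent of consumption. Except in Theorem 3, the forecasters list the means of all instances in the family, so they do not reveal which one is true. Note that no learner consumes more than $B+1$ units of any resource.

We use the chain rule for KL divergence and the bound
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.$$
In particular, $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le20\Delta^2$ for $\Delta\le1/32$. The data processing inequality also gives
$$P(E)\ge\alpha\quad\Longrightarrow\quad Q(E)\ge\exp\Big(-\frac{\mathrm{KL}(P\|Q)+\log2}\alpha\Big).\tag{11}$$

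### B.1 Proof of Theorem 3

Draw a uniformly random chain
$$[d]=A_d\supset A_{d-1}\supset\dots\supset A_1=\{J\}\supset A_0=\emptyset,\qquad |A_k|=k.$$
There are phases $k=d,d-1,\dots,1$, each of length $n$. Arm $j$ always consumes one unit of resource $j$. In phase $k$, its mean reward is $S+\Delta$ if $j\in A_k$ and zero otherwise. The benchmark plays the arm in $A_k\setminus A_{k-1}$ and uses exactly $n$ units of each resource.

Given the learner's information in phase $k$, the index $J$ is uniform on $A_k$. Hence
$$B+1\ge\mathbb EL_{T,J}\ge\sum_k\frac1k\,\mathbb E\sum_{t\in\text{phase }k}\pi_t(A_k).$$
Since $x^+\ge x/k$,
$$\mathrm{Regret}_S\ge\sum_k\frac1k\,\mathbb E\sum_{t\in\text{phase }k}\big(S-(S+\Delta)\pi_t(A_k)\big)\ge SnH_d-(S+\Delta)(B+1).$$
Some fixed chain attains at least this average. ∎

### B.2 Proof of Theorem 4

**(i)** Let $k=K-1$ and $n=\lfloor k/(640\Delta^2)\rfloor\ge k/(1280\Delta^2)$. No arm consumes anything. There are $m$ blocks of length $n$. In each block an independent uniformly random non-null arm $X^*$ has mean $S+\Delta$, and the other non-null arms have mean $S-\Delta$. After these blocks, all non-null arms have mean $S+\Delta$.

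Fix a block and condition on the special arms of the other blocks. The shortfall at a step is at least $\Delta(1-2\pi_t(X^*))$. Let $n_X$ count the pulls of $X$ in this block. Write $\mathbb E_X$ when $X$ is special, and $\mathbb E_0$ when no arm is. Pinsker's inequality gives
$$\mathbb E_Xn_X\le\mathbb E_0n_X+n\sqrt{10\Delta^2\,\mathbb E_0n_X}.$$
The average over $X$ is at most $n/k+n\sqrt{10\Delta^2n/k}\le n/4$. Each block thus contributes at least $\Delta n/2$.

**(ii)** Let $k=K-2$. In the first $n$ steps, a *premium* arm has mean $S+\Delta$ and consumes one unit, while $k$ free arms have mean $S-\Delta$. Afterwards all non-null arms have mean $S+\Delta$. There are $k+1$ instances.

- In instance $0$, the last $T-n$ steps are free.
- In instance $i\in[k]$, free arm $i$ has mean $S+\Delta$ from the start. In the last $T-n$ steps, every non-null pull consumes $B/(T-n)$.

All are realizable, since $B\ge n$.

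Suppose the regret on instance $0$ is below $\Delta n/4$. The shortfall at each of the first $n$ steps is at least $\Delta(1-2\pi_t(\text{premium}))$. The expected number of premium pulls in these steps is therefore at least $3n/8$. Let $E$ be the event that there are at least $n/4$ such pulls. Then $P_0(E)\ge1/6$.

Some free arm $i$ has at most $n/k$ expected pulls in these steps. The laws of the first $n$ steps under instances $0$ and $i$ then have divergence at most $20\Delta^2n/k\le(\log T)/12$. By (11), $P_i(E)\ge T^{-1/2}/64$.

On $E$, the remaining consumption is at most
$$B+1-n/4\le B-n/8\le(1-4\Delta)B.$$
In instance $i$, at most a fraction $1-4\Delta$ of the remaining pulls can then be non-null. The expected shortfall given $E$ is at least
$$(T-n)\Big(\frac12-\Big(\frac12+\Delta\Big)(1-4\Delta)\Big)\ge\frac{\Delta T}2.$$
So the regret on instance $i$ is at least $\Delta\sqrt T/128$, which exceeds $\Delta n/4$ for large $T$.

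**(iii)** Let $k=K-1$, $\beta=B/T$ and $\beta'=(1+16\Delta)\beta$. All non-null arms have mean reward $S+\Delta$ and Bernoulli consumption. In instance $i\in[k]$, arm $i$ has mean consumption $\beta$ and the others have $\beta'$. These instances are realizable. Under a reference law $P_0$, all non-null arms have mean consumption $\beta'$.

Let $T'=\lfloor(1-4\Delta)T\rfloor$, and let $E$ be the event that there are at most $T'$ non-null pulls. For large $T$, a $\mathrm{Binomial}(T',\beta')$ variable has mean at least $(1+8\Delta)B$ and variance at most $3B/2$. Since $B\ge\Delta^{-2}$, Chebyshev's inequality shows that it exceeds $B$ with probability at least $1/2$. Hence $P_0(E)\ge1/2$.

Under $P_0$, some arm $i$ has expected total consumption at most $(B+1)/k\le2B/k$. Since $\mathrm{kl}(\beta',\beta)\le512\Delta^2\beta'$ for large $T$,
$$\mathrm{KL}(P_0\|P_i)\le1024\Delta^2B/k\le(\log T)/4.$$
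By (11), $P_i(E)\ge T^{-1/2}/4$.

By Azuma's inequality, $\sum_t(1-\pi_t(0))$ exceeds the number of non-null pulls by more than $\Delta T$ with probability at most $e^{-\Delta^2T/2}$. For large $T$, this sum is therefore at most $(1-3\Delta)T$ with $P_i$-probability at least $T^{-1/2}/8$. On that event the total shortfall is at least $\Delta T/2$. ∎

### B.3 Proof of Theorem 5

**(a)** Use the instances of Theorem 4(ii) with $n=B=T/2$. In instance $0$, each non-premium pull in the first half has shortfall at least $\Delta$. If the claimed bound fails there, the expected number of such pulls is below $k\log T/(240\Delta^2)$.

For large $T$ we again have $P_0(E)\ge1/6$, and some instance $i$ has divergence at most $(\log T)/12$ on the first half. The earlier argument gives $\mathrm{Regret}_S\ge\Delta\sqrt T/128$ on that instance. By Jensen's inequality, the regret measured on arms is at least as large.

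**(b)** Suppose such an algorithm exists. Let $\delta>0$ be small, and put $m=\lceil\delta^{-2}\rceil$, $\ell=\lceil\delta^{-k}\rceil$ and $T=2\ell m$. The first half consists of $\ell$ blocks of length $m$. In it, a free arm has mean $S+\delta$, and a premium arm has mean $3/4$ and consumes one unit.

- In instance $0$, both non-null arms have mean $S+\delta$ and consume one unit in the second half. This instance is realizable with margin $\delta$.
- In instance $i\in[\ell]$, the free arm has mean $S-4\delta$ during block $i$. In the second half, both non-null arms are free and have mean $3/4$. This instance is realizable with margin $1/4$.

Here $N=\ell+1$ and $M=2$. Let $u_i=\sum_{t\in\text{block }i}\pi_t(\text{premium})$. In instance $0$, the regret of the second half is at least
$$\frac{\ell m}2-\Big(\frac12+\delta\Big)\Big(\ell m+1-\sum_i\mathbb E_0u_i\Big)\ge\frac12\sum_i\mathbb E_0u_i-\delta\ell m-1.$$
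As $\delta\to0$, the assumed bound $C(\log(4\ell+4)/\delta)^k$ is $o(\delta\ell m)$, because $\delta\ell m\ge\delta^{-k-1}$. So for small $\delta$, some block has $\mathbb E_0u_i\le3\delta m$, and then $P_0(u_i\le6\delta m)\ge1/2$.

Up to the end of block $i$, the laws under instances $0$ and $i$ have divergence at most $125\delta^2m\le250$. By (11), $P_i(u_i\le6\delta m)\ge c_0$ for an absolute constant $c_0>0$. On this event the shortfall in block $i$ is at least
$$4\delta m-u_i/2\ge\delta m\ge1/\delta.$$
Instance $i$ therefore has regret at least $c_0/\delta$. For small $\delta$ this exceeds the assumed bound $C(4\log(4\ell+4))^k$, a contradiction. ∎
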